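# Generalization-Aware Subgroup Discovery Beyond Conjunctions: A Trichotomy of Description Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware interestingness measures reward a pattern only for what it adds to its simpler variants. We ask whether this requirement alone, with no limit on pattern length, keeps a search finite and keeps it from fitting noise. We extend the generalization-aware weighted relative accuracy from conjunctions to Boolean formulas, and we answer the question for every nontrivial finite set of connectives that includes negation and the constants. Consider $N$ instances, $m$ selectors with $24\lceil\log_2N\rceil\le m\le 2^{o(N)}$, and independent targets in $[0,1]$ with a common mean. The noise level is the worst-case expected score of the best pattern. Exactly three cases occur. For AND, OR, NOT and their read-once combinations, patterns of score $\varepsilon$ have at most $1/(4\varepsilon^2)$ selector occurrences, and the noise level is $(1+o(1))\sqrt{\ln m/(2N)}$, only twice that of single selectors. If all connectives are unate but one is not read-once, the maximal length is $2^{\Theta(1/\varepsilon)}$ and the noise level is $\Theta(1/\log(N/\ln m))$. Otherwise the length is unbounded, and the noise level stays above a constant once $m$ exceeds a constant multiple of $N$.

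## 1 Introduction

Subgroup discovery [14] searches a dataset for describable sets of instances in which a target concept behaves unusually. As an example, consider a dataset of machines with the target `failure`. The pattern `load=high` $\wedge$ `age>10` is interesting if the machines it covers fail unusually often. A *generalization-aware* measure demands in addition that they fail more often than the machines covered by either selector alone.

Lemmerich, Becker and Puppe [15] showed that such measures also help the search. If a selector changes the coverage of a conjunction only slightly, then no specialization of that conjunction can score well. Their analysis concerns conjunctions, and their experiments limit the number of selectors. Both restrictions are customary, for a good reason: with disjunctions and no length limit, a pattern can list the positive instances one by one, and a traditional measure then awards its highest score to pure noise.

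This raises the question whether generalization-awareness can replace these restrictions. If every part of a pattern has to justify itself on the data, can the pattern be arbitrarily long? Can it still memorize random targets? A simpler variant is evaluated on the same data that produced the pattern, so a positive comparison need not mean anything.

In this paper we show that the answer is decided by the connectives of the description language. For formulas over AND, OR and NOT, generalization-awareness suffices. If the targets are independent values in $[0,1]$ with a common mean, then with probability at least $1-\delta$ no formula of any length reaches the score

$$\sqrt{\ln(32m/\delta)/(2N)} .$$

Asymptotically this threshold is optimal in the worst case, and it is twice the one needed for $m$ single selectors. Yet the language can describe up to $2^{2^m}$ subgroups.

No essentially larger language has this property. Adding the connective "at least two of three" lets a pattern memorize random targets at a score of order $1/\log N$, using $O(\log N)$ suitable selectors. With exclusive or and $O(N)$ suitable selectors, it can do so at a constant score. We prove that these three examples represent all finite sets of connectives.

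Section 2 introduces the measure, and Section 3 discusses related work. Section 4 states and proves the classification. Section 5 draws the algorithmic consequences, Section 6 evaluates the bounds for variants of the setting, and Section 7 concludes.

## 2 Background

A *dataset* consists of a set $I$ of $N$ instances, target values $y_i\in[0,1]$, and at most $m$ *selectors* $I\to\{0,1\}$. This includes binary and bounded numeric targets. We write $\mu_X$ for the mean target value in $X\subseteq I$.

A *language* is a finite set $\mathcal B$ of Boolean functions, called *connectives*. We always assume that it contains $\neg$, the constants $0$ and $1$, and some function that depends on at least two arguments. A connective is *read-once* if it is constant or can be written with $\wedge,\vee,\neg$ using each argument at most once. It is *unate* if it is nondecreasing or nonincreasing in each argument. Read-once connectives are unate. The majority of three arguments is unate but not read-once. Exclusive or and if-then-else are not unate.

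A *pattern* $P$ is a formula, that is, a tree, built from selectors and connectives. Its *leaves* are the occurrences of selectors, and its *length* $|P|\ge1$ is their number. It covers the subgroup $sg(P)=\{i:P(i)=1\}$. As in [15], we put $\Delta(P,H)=sg(P)\setminus sg(H)$. A *simplification* $H\prec P$ replaces a nonempty set of leaves by constants, chosen separately for each leaf.

The traditional *weighted relative accuracy* is

$$q(P)=\frac1N\sum_{i\in sg(P)}(y_i-\mu_I).$$

For a conjunction, its generalization-aware version [15], divided by $N$, is

$$\frac{|sg(P)|}{N}\Big(\mu_{sg(P)}-\max_{H\subset P}\mu_{sg(H)}\Big),\tag{1}$$

where $H$ ranges over the proper subconjunctions, including the empty one.

A simplification of a general formula can both add and drop instances, so we extend (1) symmetrically. Added instances should have lower targets than the subgroup, and dropped instances should have higher targets than its complement. For disjoint $X,Y\subseteq I$ let

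$$\kappa(X,Y)=\frac{|X|}{N}(\mu_X-\mu_{X\cup Y})=\frac1N\cdot\frac{|X||Y|}{|X|+|Y|}(\mu_X-\mu_Y),$$

with $\kappa=0$ if either set is empty. The *gain* of $P$ over $H$ and the *score* of $P$ are

$$g(P,H)=\kappa\big(sg(P),\Delta(H,P)\big)+\kappa\big(\Delta(P,H),I\setminus sg(P)\big),\qquad r(P)=\min_{H\prec P}g(P,H).$$

The gain over either constant is $q(P)$. A simplification of a conjunction is a subconjunction or the constant $0$. Hence $r$ equals (1) on conjunctions.

The *skeleton* of $P$ is the Boolean function obtained by giving each leaf its own variable. On a given dataset, the score depends only on the skeleton and the selectors at the leaves. If the skeleton ignores a leaf, then $r(P)\le0$.

Let $p=|sg(P)|/N$ and $\bar p=1-p$. If $p\in\{0,1\}$, all gains vanish. Otherwise let $\alpha=|\Delta(P,H)|/N$ and $\beta=|\Delta(H,P)|/N$. The definitions give

$$g(P,H)\le\frac{p\beta}{p+\beta}+\frac{\bar p\alpha}{\bar p+\alpha}\le\alpha+\beta,\qquad r(P)\le q(P).\tag{2}$$

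We say that $P$ *fits exactly* if $P(i)=y_i$ for all $i$. Then the first inequality in (2) is an equality, and therefore

$$g(P,H)\ge\min(p,\bar p)\,(\alpha+\beta).\tag{3}$$

In probabilistic statements the selectors are fixed before the targets are drawn. For independent targets and $t>0$, Hoeffding's inequality [11] states that

$$\Pr\Big[\frac1N\sum_i w_i(y_i-\mathbb Ey_i)\ge t\Big]\le\exp\Big(-\frac{2N^2t^2}{\sum_i w_i^2}\Big).\tag{4}$$

We call the targets *pure noise* if they are independent and have a common mean. In that case (4) with $w_i=P(i)-p$ gives

$$\Pr[q(P)\ge t]\le e^{-8Nt^2}.\tag{5}$$

We study two quantities of a language $\mathcal B$.

- The *maximal length* $L_{\mathcal B}(\varepsilon)$ is the supremum of $|P|$ over all datasets and all patterns with $r(P)\ge\varepsilon$.
- The *noise level* $\nu_{\mathcal B}(N,m)$ is the supremum of $\mathbb E[\max_P r(P)]$ over all choices of at most $m$ selectors and all distributions of pure noise on $N$ instances.

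The maximum ranges over patterns of all lengths. It exists because a dataset admits only finitely many gains. It is nonnegative because a selector and its negation have opposite scores.

## 3 Related Work

Comparing a rule with its generalizations goes back to the minimum improvement constraint [2]. It also underlies productive rules [21] and minimal predictive rules [1]. Free itemsets [5] impose a similar condition on supports. Lemmerich, Becker and Puppe [15] derived optimistic estimates from the observation that difference sets can only shrink under specialization. That observation is part of the induction in our Lemma 1. All these works concern conjunctions.

Statistically sound pattern mining corrects for the size of the search space. Known techniques use holdout data or Bonferroni factors [21], critical values that depend on the length [22], counts of testable patterns [20], or resampling [16]. They give guarantees for each reported hypothesis. Our threshold gives a different guarantee, stated in Theorem 3, and it does not depend on the length.

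For general Boolean formulas, overfitting is usually controlled through the length, by Occam bounds [4] or by cross-validation [12]. Threshold and counting connectives have been proposed to make such formulas more concise [17]. Chatterjee and Mishchenko [6] study empirically whether perturbing a circuit on its training data reveals overfitting. We know of no earlier result that determines the noise level of a generalization-aware search over unrestricted formulas.

The closest combinatorial work is in circuit testing, where a simplification is called a multiple stuck-at fault. Hayes [9] proved that fanout-free networks of AND, OR and NOT gates with $n$ inputs need at least $2\sqrt n$ tests. Lemma 1 is a version of his bound for difference sets and arbitrary subsets of leaves. Our lower bounds borrow two ideas for shortening tests: inserting exclusive-or gates [10], and switching a majority gate between AND and OR [19]. Tree circuits have also been classified into three classes of test complexity, for other fault models and circuit families [3, 23]. These works do not consider formulas selected to fit random data.

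## 4 Bounds for Generalization-Aware Mining of Boolean Patterns

In this section we prove the following classification.

**Theorem 1.** *Fix a language $\mathcal B$. Let $\varepsilon\to0$, and let $N\to\infty$ with*

$$m\ge24\lceil\log_2N\rceil\quad\text{and}\quad\ln m=o(N).\tag{6}$$

1. *If all connectives are read-once, then*
$$L_{\mathcal B}(\varepsilon)=\frac{1+o(1)}{4\varepsilon^2},\qquad\nu_{\mathcal B}(N,m)=(1+o(1))\sqrt{\frac{\ln m}{2N}}.$$
2. *If all connectives are unate, but not all are read-once, then*
$$L_{\mathcal B}(\varepsilon)=2^{\Theta(1/\varepsilon)},\qquad\nu_{\mathcal B}(N,m)=\Theta\Big(\frac1{\log(N/\ln m)}\Big).$$
3. *If some connective is not unate, then $L_{\mathcal B}(\varepsilon)=\infty$ for all $\varepsilon\le1/24$. If in addition $m\ge C_0N$, where $C_0$ is an absolute constant, then $\nu_{\mathcal B}(N,m)\ge1/24-o(1)$.*

*The constants in case 2 may depend on $\mathcal B$.*

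Case 1 follows from Theorems 2 and 4, case 2 from Theorems 5 and 6, and case 3 from Theorem 7.

### 4.1 Disjoint Difference Sets

A *De Morgan pattern* is a binary tree of $\wedge$ and $\vee$ with literals, that is, selectors or negated selectors, at its leaves. In case 1 it suffices to study these patterns. Indeed, take a pattern of positive score, expand its read-once connectives, eliminate the constants and push the negations down. This gives a De Morgan pattern with the same skeleton. Conversely, a read-once connective that depends on at least two arguments yields $\wedge$ and $\vee$ by fixing arguments and negating.

For a leaf $\ell$ of a De Morgan pattern $P$, let $P_{\ell\to u}$ replace its literal by the constant $u$. Put

$$A_\ell=\Delta(P,P_{\ell\to0}),\qquad B_\ell=\Delta(P_{\ell\to1},P).$$

The pattern is monotone in its literals. So the two gains of $\ell$ are

$$g(P,P_{\ell\to0})=\kappa(A_\ell,I\setminus sg(P)),\qquad g(P,P_{\ell\to1})=\kappa(sg(P),B_\ell).$$

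In a conjunction all sets $B_\ell$ are disjoint, and in a disjunction all sets $A_\ell$ are. Every other pattern lies between these extremes.

**Lemma 1.** *For every set $T$ of leaves of a De Morgan pattern there are $U,V\subseteq T$ with $|U||V|\ge|T|$, such that the sets $A_\ell$, $\ell\in U$, are pairwise disjoint, and so are the sets $B_\ell$, $\ell\in V$.*

*Proof.* For a single leaf take $U=V=T$. Let $P=P_1\wedge P_2$, and let $U_j,V_j$ be given by induction for the part of $T$ in $P_j$. When we pass from $P_1$ to $P$, the difference sets of its leaves are intersected with $sg(P_2)$, and vice versa. This preserves disjointness.

Moreover, $B_\ell\subseteq\Delta(P_2,P_1)$ for $\ell$ in $P_1$, and $B_\ell\subseteq\Delta(P_1,P_2)$ for $\ell$ in $P_2$. So we may take $V=V_1\cup V_2$ and let $U$ be the larger of $U_1,U_2$. Then

$$|U||V|\ge|U_1||V_1|+|U_2||V_2|\ge|T|.$$

The case $P=P_1\vee P_2$ is dual, with the roles of $U$ and $V$ exchanged. □

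A first consequence is an estimate that depends only on the length.

**Theorem 2.** *Every De Morgan pattern of length $n$ satisfies $r(P)\le1/(2\sqrt n+2)$. If $n$ is a square, equality holds for some pattern and dataset.*

*Proof.* Let $\varepsilon=r(P)>0$, so that $0<p<1$. Apply Lemma 1 to all leaves. Some $B_\ell$ contains at most a fraction $\bar p/|V|$ of the instances, and some $A_\ell$ at most a fraction $p/|U|$. By (2),

$$\frac1\varepsilon\ge\frac1p+\frac{|V|}{\bar p},\qquad\frac1\varepsilon\ge\frac1{\bar p}+\frac{|U|}{p}.$$

Multiplying by $\bar p$ and $p$, respectively, and adding gives

$$\frac1\varepsilon\ge\frac{\bar p}p+\frac p{\bar p}+|U|+|V|\ge2+2\sqrt n.$$

For equality consider $P_k=\bigvee_{j=1}^k\bigwedge_{l=1}^kx_{jl}$. We use one instance for each triple $(j,l,u)$ with $j,l\le k$ and $u\in\{0,1\}$. It has $x_{jl}=u$, the other variables in column $l$ are $0$, and all remaining variables are $1$. Its target is $u$. Thus $P_k$ fits exactly and $p=1/2$.

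Every simplification $H$ errs on at least $k$ of these $2k^2$ instances. If a leaf in row $j$ is replaced by $0$, then $H$ cannot distinguish $(j,l,0)$ from $(j,l,1)$ for any $l$. Otherwise some $x_{jl}$ is replaced by $1$, and $H$ covers $(j',l,0)$ for every $j'$. Hence $\alpha+\beta\ge1/(2k)$. The function $\psi(x)=x/(1+2x)$ is increasing and subadditive, so

$$g(P_k,H)=\psi(\alpha)+\psi(\beta)\ge\psi\Big(\frac1{2k}\Big)=\frac1{2k+2}.\qquad\square$$

### 4.2 Noise in Read-Once Languages

Theorem 2 together with an Occam bound would only exclude scores of order $(\ln m/N)^{1/4}$. To obtain the right rate, we use all the disjoint difference sets at once. We show that the $n$ leaves of a pattern then act like $n$ independent tests, although their difference sets may overlap heavily. This pays for the number of patterns of length $n$.

The argument does not require pure noise. Call a leaf $\ell$ *$t$-inflated* if both of its gains exceed their expectations by at least $t$:

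$$g(P,P_{\ell\to u})\ge\mathbb E\,g(P,P_{\ell\to u})+t\quad\text{for }u=0,1.$$

**Theorem 3.** *Let the targets be independent, with arbitrary means. Let $0<\delta\le1/2$ and*

$$t_0=\sqrt{\frac{\ln(32m/\delta)}{2N}}.$$

*With probability at least $1-\delta$, for all De Morgan patterns $P$ and all $t>0$, fewer than $|P|\,(t_0/t)^2$ leaves of $P$ are $t$-inflated. In particular, under pure noise, with probability at least $1-\delta$ every De Morgan pattern has $r(P)<t_0$.*

*Proof.* Fix $P$, a nonempty set $T$ of leaves, and $t>0$. We first show that

$$\Pr[\text{all leaves in }T\text{ are }t\text{-inflated}]\le e^{-2N|T|t^2}.\tag{7}$$

We may assume $0<p<1$, since otherwise all gains vanish. Take $U,V$ from Lemma 1. These sets do not depend on the targets. Write

$$\sum_{\ell\in V}\kappa(sg(P),B_\ell)=\frac1N\sum_iw_iy_i.$$

An instance outside $sg(P)$ lies in at most one of these sets $B_\ell$, so $|w_i|\le1$. An instance in $sg(P)$ has

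$$0\le w_i=\sum_{\ell\in V}\frac{|B_\ell|}{pN+|B_\ell|}\le\frac{\bar p}{p}.$$

Hence $\sum_iw_i^2\le N\bar p+Np(\bar p/p)^2=N\bar p/p$.

If all leaves in $T$ are $t$-inflated, the sum over $V$ exceeds its expectation by at least $|V|t$. By (4), this has probability at most

$$\exp\big(-2Nt^2|V|^2p/\bar p\big).$$

The same calculation for $\sum_{\ell\in U}\kappa(A_\ell,I\setminus sg(P))$ exchanges $p$ and $\bar p$. It gives the bound

$$\exp\big(-2Nt^2|U|^2\bar p/p\big).$$

The larger of $|V|^2p/\bar p$ and $|U|^2\bar p/p$ is at least their geometric mean, which is $|U||V|\ge|T|$. This proves (7).

A pattern of length $n$ is given by one of at most $4^{n-1}$ trees, one of $2^{n-1}$ choices of connectives, and one of at most $(2m)^n$ choices of literals. So there are at most $(32m)^n/8$ pairs $(P,T)$ with $|P|=n$. Apply (7) to each pair with the value $t_0\sqrt{n/|T|}$. The probability that any of these events occurs is at most

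$$\sum_{n\ge1}\frac{(32m)^n}8\,e^{-2Nnt_0^2}=\frac18\sum_{n\ge1}\delta^n\le\delta.$$

Suppose that the set $T$ of $t$-inflated leaves of some pattern has size at least $n(t_0/t)^2$. Then $t\ge t_0\sqrt{n/|T|}$, so one of these events occurs. This proves the first claim.

Under pure noise all expected gains are zero. So $r(P)\ge t_0$ would make all leaves $t_0$-inflated, which the first claim excludes. □

To interpret the theorem when real effects are present, call a leaf *spurious* if neither of its expected gains is positive. With probability at least $1-\delta$, in every pattern of score at least $10\,t_0$, less than one percent of the leaves are spurious. This holds however the pattern was found. It does not certify each individual comparison.

Next we show that the threshold is asymptotically optimal, including its constant.

**Theorem 4.** *If all connectives are read-once, $m\to\infty$ and $\ln m=o(N)$, then $\nu_{\mathcal B}(N,m)=(1+o(1))\sqrt{\ln m/(2N)}$.*

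*Proof.* Let $Z=\max_Pr(P)$. Theorem 3 gives $\Pr[2NZ^2\ge\ln(64m)+x]\le e^{-x}$ for $x\ge0$. Integrating and applying Jensen's inequality, we obtain

$$\mathbb EZ\le\sqrt{\frac{\ln(64m)+1}{2N}}.$$

For the lower bound fix $k$. Split $I$ into $k^2$ blocks $I_{jl}$ whose sizes differ by at most one, and let the targets be fair coins. Give each variable $x_{jl}$ of $P_k$ its own $\lfloor m/k^2\rfloor$ candidate selectors. On $I_{jl}$, their values are independent fair coins. On any other block $I_{j'l'}$, they are $0$ if $l'=l$ and $1$ otherwise.

For each variable, choose the candidate that agrees most often with the target on its block. An instance of $I_{jl}$ on which this candidate has the value $u$ presents the assignment $(j,l,u)$ from Theorem 2. Call the set of these instances the cell $(j,l,u)$.

Consider a block of size $s$. Let $\sigma_i,\xi_i\in\{-1,1\}$ encode the chosen selector and the target. For a sum $S$ of $s$ independent random signs, the moderate deviation principle [7, Theorem 3.7.1] gives

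$$\ln\Pr[S\ge x\sqrt s]=-(1+o(1))\,x^2/2\qquad\text{if }x\to\infty,\ x=o(\sqrt s).$$

Given the targets, the agreements of the candidates are independent sums of this kind. So, with probability $1-o(1)$,

$$\sum\sigma_i\xi_i=(1+o(1))\sqrt{2s\ln m},\qquad\sum\sigma_i=o(s),\qquad\sum\xi_i=o(\sqrt{s\ln m}).$$

The second estimate uses (4) and a union bound over the candidates. The third uses Chebyshev's inequality.

The two cells of the block have sizes $(s\pm\sum\sigma_i)/2$, and their sums of $\xi_i$ are $(\sum\xi_i\pm\sum\sigma_i\xi_i)/2$. Hence every cell has size $(1+o(1))N/(2k^2)$ and mean target

$$\frac12\pm(1+o(1))\frac\rho2,\qquad\rho=k\sqrt{\frac{2\ln m}N},$$

with the sign $+$ for $u=1$.

In each term $\kappa(X,Y)$ of a gain, $X$ is a union of cells with $u=1$ and $Y$ is a union of cells with $u=0$. So every gain is $(1+o(1))\rho$ times the corresponding gain in the example of Theorem 2. Thus, with probability $1-o(1)$,

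$$Z\ge(1-o(1))\frac{\rho}{2k+2}=(1-o(1))\frac k{k+1}\sqrt{\frac{\ln m}{2N}}.$$

Since $Z\ge0$, the same bound holds in expectation. By averaging, it holds for some fixed choice of the candidates. As $k$ was arbitrary, the theorem follows. □

If only patterns of length one are allowed, the noise level is $(1+o(1))\sqrt{\ln m/(8N)}$, by (5) and the case $k=1$. Passing from single selectors to all De Morgan patterns therefore costs asymptotically a factor of exactly two.

### 4.3 Upper Bounds for Unate Languages

Lemma 1 fails for other connectives. For unate connectives, difference sets still bound the depth of a pattern.

**Theorem 5.** *Let all connectives be unate, with at most $k$ arguments. Then $L_{\mathcal B}(\varepsilon)\le k^{1/\varepsilon}$. If $m\ge2$ and $N/\ln m\to\infty$, then $\nu_{\mathcal B}(N,m)=O(1/\log(N/\ln m))$.*

*Proof.* Let $r(P)\ge\varepsilon>0$. For a node $v$ of $P$, let $S_v$ be the set of instances on which flipping the value at $v$ flips the value of $P$. If $u$ is a child of $v$, then $S_u\subseteq S_v$. Call $v$ *branching* if at least two of its children contain leaves.

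Let $v$ be branching, and let $u$ be a child that contains a leaf. The skeleton depends on that leaf. So we can fix the leaves that are below $v$ but not below $u$ in such a way that $v$ becomes a nonconstant function of $u$. This defines a simplification $H$.

On an instance in $S_u$, the actual values of the other children also make $v$ a nonconstant function of $u$. By unateness it is the same function, the identity or the negation. On an instance outside $S_v$, the value at $v$ is irrelevant. So $P$ and $H$ differ only within $S_v\setminus S_u$, and (2) gives

$$|S_v|-|S_u|\ge\varepsilon N.$$

Every path from the root to a leaf thus contains at most $1/\varepsilon$ branching nodes, and $|P|\le k^{1/\varepsilon}$.

For the noise level, absorb all non-branching connectives into their neighbors. A pattern of length $n\ge2$ becomes a tree with fewer than $n$ inner nodes, each labeled by a Boolean function of at most $k$ arguments. So the patterns of length at most $n$ describe at most $(Cm)^n$ subgroups, where $C$ depends only on $k$.

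Put $R=N/\ln m$ and $\varepsilon=2\ln k/\ln R$, so that $k^{1/\varepsilon}=\sqrt R$. By $r\le q$ and (5), for large $R$,

$$\Pr\big[\max_Pr(P)\ge\varepsilon\big]\le(Cm)^{\sqrt R}e^{-8\varepsilon^2R\ln m}\le e^{-\sqrt R}.$$

Scores are at most $1$, so $\nu_{\mathcal B}(N,m)\le\varepsilon+e^{-\sqrt R}$. □

### 4.4 Overfitting Beyond Read-Once Languages

We now show that Theorem 5 is tight as soon as one connective is not read-once. We first bring connectives into a normal form. Below, $\mathbf 0$ and $\mathbf 1$ denote constant vectors of positive length.

**Lemma 2.** *By fixing and negating arguments,*

*(a) a unate connective that is not read-once yields a function $h(x,x',z)$ such that $h(\cdot,\cdot,z)$ is $\wedge$ exactly for $z=\mathbf 0$, and is $\vee$ exactly for $z=\mathbf 1$;*

*(b) a connective that is not unate yields a function $h(x,z)$ such that $h(\cdot,z)$ is the identity for $z=\mathbf 0$, the negation for $z=\mathbf 1$, and constant for all other $z$.*

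*Proof.* (a) Negate arguments to make the connective monotone. A *minterm* is a minimal set of arguments that forces the value $1$ when set to $1$. A *maxterm* is defined dually. Every minterm meets every maxterm. A nonconstant monotone function is read-once if and only if all these intersections have size one [8, 13].

Hence some minterm and some maxterm share two arguments $x,x'$. Setting the rest of the minterm to $1$ and everything outside it to $0$ leaves $x\wedge x'$. Dually, the maxterm gives an assignment that leaves $x\vee x'$.

Among all pairs of assignments to the other arguments that leave $\wedge$ and $\vee$, respectively, choose one of minimum Hamming distance. Fix the arguments on which the two agree. Negate some of the remaining ones so that the two assignments become $\mathbf 0$ and $\mathbf 1$. Any further $z$ that leaves $\wedge$ or $\vee$ would give a closer pair.

(b) For some argument $x$, one assignment to the others leaves $x$ and another leaves $\neg x$. Choose a closest such pair and proceed as in (a). □

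From these functions we build a component that can route a lookup and also expose the removal of any of its parts. A *switch* is a formula $\Gamma(x,x',w)$ in which $x$ and $x'$ occur once each, $w=(s,s',c)$ is a triple of control variables, and the following conditions hold.

- **(S1)** Some value of $w$ makes $\Gamma$ equal to $x$, and another makes it equal to $x'$.
- **(S2)** For each $u\in\{0,1\}$ there is a value $w^u$ such that $\Gamma(x,x',w^u)=\Gamma(u,u,w^u)$ holds only for $x=x'=u$.
- **(S3)** Let $\Gamma'$ replace a nonempty set of occurrences of control variables by constants. Then there are no bits $x_0,x_0',x_1,x_1'$ with $\Gamma'(x_u,x_u',w)=\Gamma(u,u,w)$ for all $u$ and $w$.

**Lemma 3.** *Suppose that $\mathcal B$ contains a unate connective that is not read-once, or that it contains $\wedge$ and a connective that is not unate. Then there is a switch over $\mathcal B$.*

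*Proof.* In both cases $\wedge$ and $\vee$ can be written over $\mathcal B$ with each argument occurring once. To verify (S3), we assume that the bits exist and show that nothing was replaced. For a given copy of $h$ in $\Gamma'$, let $z^c$ be the vector in its $z$-arguments when the control variable has the value $c$. A replaced occurrence makes $z^0$ and $z^1$ agree in one coordinate.

In the first case take $h$ from Lemma 2(a) and put

$$\Gamma=h(s\wedge x,\ s'\wedge x',\ c,\dots,c).$$

For (S1) use $c=1$ and $s\ne s'$. For (S2) use $s=s'=1$ and $c=1-u$. For (S3), note that $\Gamma(1,1,w)$ is $s\wedge s'$ for $c=0$ and $s\vee s'$ for $c=1$. It depends on $s$ and $s'$. So neither was replaced, and $x_1=x_1'=1$. Lemma 2(a) now forces $z^0=\mathbf 0$ and $z^1=\mathbf 1$, so no occurrence of $c$ was replaced.

In the second case take $h$ from Lemma 2(b) and put

$$\Gamma=\big(s\wedge h(x,c,\dots,c)\big)\vee\big(s'\wedge h(x',c,\dots,c)\big).$$

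For (S1) use $c=0$ and $s\ne s'$. For (S2) use $s=s'=1$ and $c=u$. For (S3), note that $\Gamma(u,u,w)=(s\vee s')\wedge(u\oplus c)$. So $s$ and $s'$ were not replaced. Setting $(s,s')=(1,0)$ gives $h(x_u,z^c)=u\oplus c$ for the first copy of $h$. The functions $h(\cdot,z^0)$ and $h(\cdot,z^1)$ are therefore nonconstant and different. Thus $\{z^0,z^1\}=\{\mathbf 0,\mathbf 1\}$, and no occurrence of $c$ in this copy was replaced. The second copy is symmetric. □

**Theorem 6.** *Let $\mathcal B$ be as in Lemma 3. Then $L_{\mathcal B}(\varepsilon)\ge2^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$. Under (6), $\nu_{\mathcal B}(N,m)=\Omega(1/\log(N/\ln m))$.*

*Proof.* We build lookup tables from switches, find a short list of tests that exposes every simplification, and then let each instance serve both as a lookup and as a test.

*Tables.* Let

$$\lambda=\lfloor\log_2(m/8)\rfloor,\qquad D=\lceil\log_2(N/\lambda)\rceil.$$

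We use a data variable $e_\omega$ for each word $\omega\in\{0,1\}^\lambda$, and triples $w_1,\dots,w_D$ of control variables. A *table* of depth $0$ is a data variable. A table of depth $d$ is $\Gamma(T,T',w_d)$, where $T$ and $T'$ are tables of depth $d-1$.

A *lookup* is an assignment specified by one of the $2^D$ positions of data variables in a table of depth $D$, and by an index $j\le\lambda$. Its control values route that position to the output by (S1), and it sets $e_\omega=\omega_j$ for all $\omega$. There are $\lambda2^D\ge N$ lookups. By choosing the word at each position, we can prescribe the values of a table on all of them.

*Tests.* A *test* of depth $d$ gives all data variables the same value and assigns values to $w_1,\dots,w_d$. All tables of depth $d$ have the same value $\mathrm{val}(\tau)$ on a test $\tau$. Let $\mathcal T_0$ consist of the two tests of depth $0$. Given $\mathcal T_{d-1}$, pick a member $\tau^u$ of value $u$ for $u=0,1$, and put

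$$\mathcal T_d=\{(\tau,w^{\mathrm{val}(\tau)}):\tau\in\mathcal T_{d-1}\}\ \cup\ \{(\tau^u,w):u\in\{0,1\},\ w\in\{0,1\}^3\}.$$

By (S1), both values occur in $\mathcal T_d$ again. Also $|\mathcal T_d|\le16d+2$.

We claim that every simplification of a table of depth $d$ has the wrong value on some test in $\mathcal T_d$. This is clear for $d=0$. For $d>0$, suppose that a simplification is correct on all of $\mathcal T_d$. Let $x_u,x_u'$ be the values of its two subtables on $\tau^u$. By (S3), no control leaf of the top switch was replaced. By (S2), both subtables are then correct on all of $\mathcal T_{d-1}$. By induction they contain no replaced leaf either, a contradiction.

*The dataset.* The selectors are four disjoint copies of the variables. Their number is $12D+4\cdot2^\lambda\le m$. We consider patterns

$$P=(T_1\wedge T_2)\vee(T_3\wedge T_4),$$

where $T_j$ is a table of depth $D$ over copy $j$. Two copies in the same conjunction are called partners.

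Give each instance a different lookup. Split $I$ as evenly as possible into $K=4|\mathcal T_D|\le64D+8$ groups, indexed by pairs $(j,\tau)$ with $j\le4$ and $\tau\in\mathcal T_D$. From now on, let $\tau^0,\tau^1\in\mathcal T_D$ have the values $0,1$. On an instance of group $(j,\tau)$, copy $j$ receives $\tau$, and the other copies are set as follows.

- If $\mathrm{val}(\tau)=1$, the partner of $j$ receives the lookup of the instance. Both other copies receive $\tau^0$.
- If $\mathrm{val}(\tau)=0$, the partner of $j$ receives $\tau^1$. In the other conjunction, the first copy receives the lookup and the second receives $\tau^1$.

In both cases $P$ returns the value of the lookup. So for all binary targets there are tables for which $P$ fits exactly.

*The score.* Every simplification $H=(H_1\wedge H_2)\vee(H_3\wedge H_4)$ is constant on some group. Suppose first that some $H_j$ is $0$ on a test $\tau\in\mathcal T_D$ of value $1$. On group $(j,\tau)$, the conjunction that contains the lookup is then $0$, and the other conjunction is constant. Otherwise all $H_j$ are correct on the tests of value $1$. By the claim, some $H_j$ is $1$ on a test $\tau$ of value $0$. Its partner is $1$ on $\tau^1$, so $H$ is $1$ on all of group $(j,\tau)$.

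Now let the targets be fair coins. Since $K=O(\log N)$, inequality (4) shows that with probability $1-o(1)$ the share of positives in every group lies in $[1/3,2/3]$. Then every simplification errs on at least $\lfloor N/K\rfloor/3\ge N/(6K)$ instances. By (3),

$$r(P)\ge\frac1{18K}=\Omega(1/D).$$

As $D=O(\log(N/\ln m))$, this proves the bound on the noise level.

Finally, carry out the construction with $\lambda=1$ and $N=2^D$. For every large $D$ it gives a pattern of length at least $2^D$ and score $\Omega(1/D)$. This proves the bound on the length. □

The majority of three arguments can of course be written with $\wedge$ and $\vee$, but only by repeating an argument. Each repetition creates leaves that have to justify themselves separately. Thus two languages can describe the same subgroups and still have very different noise levels.

### 4.5 Languages That Are Not Unate

In the last case, a pattern can memorize the targets while every simplification changes a constant fraction of the instances.

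**Theorem 7.** *Let $\mathcal B$ contain a connective that is not unate. Then $L_{\mathcal B}(1/24)=\infty$. There is an absolute constant $C_0$ such that $\nu_{\mathcal B}(N,m)\ge1/24-o(1)$ for $m\ge C_0N$ and $N\to\infty$.*

*Proof.* Take $h$ from Lemma 2(b), and let $n=\lceil N/32\rceil\ge2$. Define $G_1=x_1$ and

$$G_j=h(G_{j-1},x_j,\dots,x_j)\qquad(2\le j\le n).$$

Then $G_n=x_1\oplus\dots\oplus x_n$. Let $\mathcal E$ be the family of all sets

$$\{x\in\{0,1\}^n:\ x_j=v,\ \varphi(x)=1\},$$

where $\varphi$ is affine modulo $2$ and depends on a variable other than $x_j$. Each such set has density $1/4$, and $|\mathcal E|\le n2^{n+2}$.

We show that every simplification $H$ differs from $G_n$ on all of some member of $\mathcal E$. Let $z_j^v$ be the vector in the $z$-arguments of stage $j$ of $H$ when $x_j=v$. If $z_j^0$ and $z_j^1$ both lie in $\{\mathbf 0,\mathbf 1\}$, then stage $j$ adds an affine function of $x_j$ to its input.

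Suppose that some $z_j^v$ lies outside $\{\mathbf 0,\mathbf 1\}$, and take the largest such $j$. For $x_j=v$, stage $j$ is constant, so $H$ is an affine function of $x_{j+1},\dots,x_n$. On this half of the cube, $H\oplus G_n$ is therefore affine and depends on $x_1$. This gives the required set.

Otherwise $H$ is affine. A stage with a replaced leaf has $z_j^0=z_j^1$, since these vectors agree in a coordinate. So $H$ ignores every variable with a replaced occurrence, and $H\oplus G_n$ is a nonconstant affine function. Choose a variable on which it depends and fix any other variable. This again gives the required set.

For the dataset, assign each instance to one variable, with at most $32$ instances per variable. For each variable, draw independent fair bits on the instances not assigned to it. Its selectors are all extensions of these bits to $I$. In total there are at most $2^{32}n\le C_0N$ selectors.

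Let the targets be fair coins. Choose the selectors so that the parity on each instance equals its target. The resulting pattern $P$ fits exactly. The vectors that the instances present to $G_n$ are independent and uniform on $\{0,1\}^n$. By (4), the probability that some member of $\mathcal E$ contains fewer than $N/8$ of them is at most

$$n2^{n+2}e^{-N/32}=o(1).$$

With probability $1-o(1)$ we also have $1/3\le p\le2/3$, and then (3) gives $r(P)\ge1/24$. Averaging fixes the set of selectors. Since $|P|\ge n$ is unbounded, both claims follow. □

The condition $m=\Omega(N)$ cannot be removed from this theorem. Over $\{\oplus,\neg,0,1\}$ there are at most $2^{m+1}$ subgroups, so (5) bounds the noise level by $O(\sqrt{m/N})$.

## 5 Algorithm

Theorem 2 turns the search over all De Morgan patterns into a finite one. For a threshold $0<\varepsilon\le1/4$, let

$$n_0=\big\lfloor(1/(2\varepsilon)-1)^2\big\rfloor.$$

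Enumerate the at most $(16m)^n$ patterns of each length $n\le n_0$, and compare each with its $3^n-1$ simplifications. This lists all De Morgan patterns of score at least $\varepsilon$ with $O(n_0N(48m)^{n_0})$ arithmetic operations. The cost is polynomial for fixed $\varepsilon$. For $\varepsilon=1/(2k+2)$ the exponent $n_0=k^2$ is necessary for listing: duplicating the selectors in the example of Theorem 2 produces $\lfloor m/k^2\rfloor^{k^2}$ results.

For small thresholds this enumeration is impractical. Theorem 3, however, holds for all patterns at once, so it also applies to the output of any heuristic search. Moreover, Theorems 2 and 3 use only the $2|P|$ simplifications of a single leaf. Both remain true if the score is defined as the minimum of these gains.

That minimum is cheap to compute. For each instance, one upward pass evaluates the pattern, and one downward pass marks the leaves whose flip changes its value. A candidate can thus be checked against $t_0$ with $O(|P|N)$ operations, without holdout data or resampling.

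## 6 Evaluation

The evaluation in this section is analytical. As an example, take $N=10^5$, $m=1000$ and $\delta=0.05$. Then $t_0\approx0.0082$. By Theorem 2, patterns with $3600$ leaves can exceed this score on suitable data. Under pure noise, with probability at least $0.95$, no De Morgan pattern reaches it. In contrast, if the selectors separate all instances and the targets are fair coins, the traditional measure $q$ reaches about $0.25$ in the same language.

We next examine three variants of the setting.

**Permuted targets.** Suppose that exactly $s$ positives are placed uniformly at random. Independent targets of mean $s/N$ have exactly $s$ positives with probability at least $1/(N+1)$. So the last claim of Theorem 3 remains valid with $\delta/(N+1)$ in place of $\delta$ in the definition of $t_0$.

**Other size exponents.** The measures in [15] weight the subgroup size by an exponent $a$, and our score corresponds to $a=1$. For $0<a\le1$, the extension is $p^{a-1}r(P)$. A positive score satisfies $r(P)\le p$, and hence

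$$r(P)\le p^{a-1}r(P)\le r(P)^a.$$

The three cases therefore still give polynomially small, polylogarithmically small and constant noise in $N/\ln m$. We do not claim sharp rates for $a<1$.

**Differences of qualities.** Siegl et al. [18] make a measure generalization-aware by subtracting the quality of the best generalization. In our setting this suggests the gain $q(P)-q(H)$. It is at most $\alpha+\beta$, satisfies (3) for exact fits, and equals $q(P)$ for constant $H$. Theorems 5 to 7 use no other properties of the gain.

In case 1, Lemma 1 bounds this score by $1/(|U|+|V|)\le1/(2\sqrt n)$, and $P_k$ attains at least $1/(4k)$. A sum of gains over disjoint difference sets is, up to sign, the weighted relative accuracy of their union. So the bound in (7) improves to

$$\exp\big(-8Nt^2\max(|U|,|V|)^2\big)\le e^{-8N|T|t^2},$$

and Theorem 3 holds with $t_0/2$. Thus the trichotomy also holds for this measure, with other constants. Its noise level over all De Morgan patterns is asymptotically equal to that of single selectors.

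## 7 Conclusions

We determined for which Boolean description languages generalization-awareness by itself limits pattern length and overfitting. For AND, OR and NOT it does both: the length is quadratic in the inverse score, and the worst-case noise level is asymptotically twice that of single selectors. One unate connective that is not read-once makes the length exponential and the decay of the noise logarithmic. One connective that is not unate removes the length bound and, with linearly many selectors, the decay as well.

The lower bounds concern worst-case selectors, and it remains to be seen how closely real datasets approach them. The exact noise level of languages that are not unate is also open for $m=o(N)$, where Theorem 6 gives a lower bound if conjunction is available.
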